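# UNFOLDING SPHERE SIZES FROM POINT PROBES: MINIMAX RATES OVER ALL DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson system of possibly overlapping spheres is examined at $n$ points, and it is only recorded which points are covered. The points lie on a line, in a plane or anywhere in space ($q=1,2,3$) and are chosen in $r$ stages. The intensity function of the radii is assumed to be supported in a fixed interval away from zero and to belong to a Sobolev ball of order $s\ge1$. The minimax mean integrated square error, optimized over all designs and estimators, is determined up to constants, uniformly in $r$. Its order is $n^{-2s/(2s+4-q+1/r)}$ for fixed $r$ and $(n/\log n)^{-2s/(2s+4-q)}$ for fully sequential designs. One additional dimension is thus worth more than any number of stages. Pixel images with randomly varied magnification are rate optimal among one-stage designs. If $s$ is only known to lie in a bounded interval, the one-stage rate holds with $n$ replaced by $n/\log n$, and this loss cannot be avoided.

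**Keywords:** inverse problem, stereology, Boolean model, discretization, sequential design, minimax risk.

**Mathematics Subject Classification:** 62G05, 62L05, 60D05.

## 1. THE PROBING PROBLEM

As in Szkutnik [16], the centers $x$ and radii $R$ of the spheres form a Poisson process in $\mathbb R^3\times(0,\infty)$ with mean measure $dx\,f(R)\,dR$. The union of the solid spheres is denoted by $Z$. With fixed $\rho\in(0,1)$, $M>0$ and $s\ge1$, the unknown function belongs to
$$\mathcal F_s=\{f\ge0:\ \operatorname{supp}f\subset[\rho,1],\ \|f\|_{W_2^s(\mathbb R)}\le M\},$$
where the Sobolev norm is defined with the Fourier weight $(1+\omega^2)^{s/2}$.

Let $E$ be a flat of dimension $q\in\{1,2,3\}$ and put $m=3-q$. The squared radii of the spheres have intensity $F(u)=f(\sqrt u)/(2\sqrt u)$. The set $Z\cap E$ is a union of $q$-dimensional balls. Their centers $z$ and squared radii $a\in(0,1]$ form a Poisson process with mean measure $dz\,g(a)\,da$, where
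$$g(a)=(\mathcal AF)(a)=\int_{\mathbb R^m}F(a+|y|^2)\,dy. \tag{1}$$
This is the Spektor–Lord–Willis equation for $q=1$ and Wicksell's equation for $q=2$. For $q=3$ it reads $g=F$.

The existing theory starts from section radii that have already been measured, exactly or in bins. Convergence rates for binned linear sections were obtained in [16], where the effects of discretization were a central concern. Minimax results followed in [7] and [6]. For a section of size $t$, the benchmark rates for the squared error are $t^{-2s/(2s+3)}$ for lines and $t^{-2s/(2s+2)}$ for planes (see [6] and [1]). Overlapping particles with an exactly observed union were treated in [12] and [13].

A radius, however, has to be measured. A point count, a stepped traverse and a binary digital image all do this by asking whether certain points are covered. With a limited number of questions, accuracy must be traded against the number of particles, an old concern of stereologists [11]. The discretization then becomes part of the design, and lines, planes and volumes can be compared at equal cost.

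An *$r$-stage design with $n$ probes* is defined as follows. In each of at most $r$ stages, a finite set of points $p\in E$ is chosen and the responses $\mathbf 1_Z(p)$ are observed. The set may depend measurably on earlier responses and on a random seed independent of the spheres. At most $n$ points are used in total. The value $r=\infty$ means that the number of stages is unrestricted. Put
$$\mathcal R_n(q,r)=\inf_{\text{design}}\ \inf_{\hat f}\ \sup_{f\in\mathcal F_s}\mathrm E\|\hat f-f\|^2,$$
where $\|\cdot\|$ is the norm of $L^2(0,1)$ and $\hat f$ is a function of the seed and the responses. Define
$$\kappa_r(h)=r(h^{-1/r}-1),\qquad \kappa_\infty(h)=\log(1/h).$$
It will be proved that $\mathcal R_n(q,r)\asymp h^{2s}$, uniformly in $r$, where $h\in(0,1)$ is the unique solution of
$$n\,h^{2s+m+1}=\kappa_r(h). \tag{2}$$
An optimal design thus measures about $h^{-(2s+m+1)}$ balls to accuracy $h$ and spends about $\kappa_r(h)$ probes on each. No earlier minimax result over probe designs for this problem is known to us.

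There are two difficulties. In the lower bound, one probe questions all nearby spheres at once, and a sequential design may look for places where this is profitable. In the upper bound, a bias of order $h^s$ is needed, although the radii are measured only to accuracy $h$ and a fixed fraction of the measurements may be spoiled by overlaps.

Several ingredients have precedents. Bounding the trace of the Fisher information of quantized data and then applying the van Trees inequality is the method of Barnes, Han and Özgür [2]. In their setting, one bit per direct observation gives the exponent $2s/(2s+2)$, which appears here for $q=3$, $r=1$. Logarithmic costs of adaptation are known under communication constraints [5]. Multistage location of a single jump is studied in [15]. The first measuring procedure below is modeled on Gundersen's nucleator [10]. The second exploits the large number of different digitizations of a ball, studied for discs in [14].

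Section 2 bounds the information that any design can collect. Section 3 describes the optimal designs and states the theorems, and Section 4 gives an example. The remaining proofs and three lemmas are in the Appendix. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\rho$, $M$ and an upper bound for $s$.

## 2. INFORMATION CARRIED BY POINT PROBES

Fix a smooth $f_0\in\mathcal F_s$, positive on $(\rho,1)$ and of norm at most $M/2$, and an interval $[u_1,u_2]\subset(\rho^2,1)$. Put $J=[u_1,u_2]$ if $m=0$ and $J=[0,u_2]$ otherwise. The function $g_0=\mathcal AF_0$ is bounded away from zero on $J$. For a function $G$ and an interval $I$, write $G(I)=\int_IG$.

For small $h$, take $D\asymp1/h$ disjoint intervals $[v_k,v_k+h]\subset[u_1,u_2]$. Fix a two-dimensional space of functions in $C_c^\infty(0,1)$ that are orthogonal to the polynomials of degree at most two. For each $k$, choose $\varphi_k$ of unit $L^2$-norm in this space so that
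$$\psi_k=h^{-1/2}\varphi_k((\cdot-v_k)/h),\qquad G_k=\mathcal A\psi_k$$
satisfy the single linear condition $G_k(J)=0$. Consider the submodel
$$F_\theta=F_0+\sum_{k=1}^D\theta_k\psi_k,\qquad |\theta_k|\le\tau=c\,h^{s+1/2}. \tag{3}$$
For small $c$, the corresponding $f_\theta$ lie in $\mathcal F_s$. The functions $g_\theta=\mathcal AF_\theta$ are uniformly bounded above and away from zero on $J$, and they equal $g_0$ on $(0,1]\setminus J$.

One has $G_k(a)=h^{(m-1)/2}(\mathcal A\varphi_k)((a-v_k)/h)$. Both $\mathcal A\varphi_k(x)$ and $\int_x^\infty\mathcal A\varphi_k$ are $O((1+|x|)^{-2})$. Indeed, they have compact support if $m$ is even, and for $m=1$ one expands the kernels $(u-x)^{\mp1/2}$ and uses the vanishing moments. Hence
$$\sum_kG_k(a)^2\le Ch^{m-1},\qquad \sum_k\Big(\int_a^\infty G_k\Big)^2\le Ch^{m+1}.$$
Together with $G_k(J)=0$, this gives, for every interval $I\subset J$ of relative length $L=|I|/|J|$,
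$$\sum_k\frac{G_k(I)^2}{g_\theta(I)^2}\le Ch^{m-1}\gamma_h(L),\qquad \gamma_h(L)=\frac{\min\{L,h,1-L\}^2}{L^2}. \tag{4}$$
Considering $L\le1/2$ and $L>1/2$ separately, one finds
$$\gamma_h(L)\le\min\{1,2h(L^{-1}-1)\},\qquad \sum_{j\ge1}2^j\gamma_{2^{-j}}(L)\le8(L^{-1}-1). \tag{5}$$

Now fix a design with $r<\infty$ stages, and enlarge the data as follows. Call a ball $(z_i,a_i)$ *active* if $a_i\in J$. Let $\mathcal G_0$ be generated by the seed, the centers of the active balls and all inactive balls. The law of these objects does not depend on $\theta$, because $g_\theta(J)=g_0(J)$.

For an active ball, the numbers $|p-z_i|^2$, with $p$ probed in the first $j$ stages, cut $J$ into intervals. Let $I_{ij}$ be the one that contains $a_i$, and let $L_{ij}$ be its relative length. Let $\mathcal G_j$ be generated by $\mathcal G_{j-1}$ and all the $I_{ij}$. The probes of stage $j$ are $\mathcal G_{j-1}$-measurable and their responses are $\mathcal G_j$-measurable. By induction, given $\mathcal G_j$, the $a_i$ are independent, with densities proportional to $g_\theta\mathbf 1_{I_{ij}}$.

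Given $\mathcal G_0$, the experiment $\mathcal G_r$ has finitely many outcomes, with probabilities $\prod_ig_\theta(I_{ir})/g_0(J)$. Its $k$-th score is $\sum_iG_k(I_{ir})/g_\theta(I_{ir})$. For each $i$, the sequence $G_k(I_{ij})/g_\theta(I_{ij})$ is a martingale in $j$ that starts at zero. Increments for different $i$ are conditionally independent, so these martingales are orthogonal. By (4), the Fisher information matrix $\mathcal I(\theta)$ of $\mathcal G_r$ satisfies
$$\operatorname{tr}\mathcal I(\theta)\le Ch^{m-1}\,\mathrm E_\theta\sum_i\gamma_h(L_{ir}). \tag{6}$$

To relate this sum to the budget, let $k_{ij}$ be the number of probes of stage $j$ with $|p-z_i|^2\in I_{i,j-1}$. If $a_i$ were uniform on $I_{i,j-1}$, the conditional mean of $L_{i,j-1}/L_{ij}$ would equal the number of pieces into which that interval is cut. The true conditional density is at most $C$ times the uniform one, so
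$$\mathrm E_\theta\big[L_{i,j-1}/L_{ij}-1\,\big|\,\mathcal G_{j-1}\big]\le Ck_{ij}. \tag{7}$$

The probes of the first stage are independent of the spheres, which gives $\mathrm E_\theta\sum_ik_{i1}\le Cn$. Later probes may be aimed at many balls at once, and their cuts have to be discounted. Put
$$H=\log(1/h),\qquad w(t)=\min\{1,(1+\log(1/t))/H\},\quad 0\le t\le1.$$
A probe counted in $k_{ij}$ satisfies $|p-z_i|\le1$ and $\big||p-z_i|^2-a_i\big|\le L_{i,j-1}$. Partition $E$ into unit cubes $Q$ and set
$$X_Q=\sup_{p}\sum_{z_i\in Q,\ |p-z_i|\le1}H\,w\big(\big||p-z_i|^2-a_i\big|\big).$$
Notice that $Hw(t)\le1+\log(1/\max\{t,h\})$. Therefore $X_Q$ is at most the maximum, over $p$ in an $h$-net with $Ch^{-q}$ points, of
$$\sum_{z_i\in Q}\Big(C+\log^+\big||p-z_i|^2-a_i\big|^{-1}\Big).$$
Since $|t|^{-1/2}$ is locally integrable, the exponential formula for Poisson processes gives $\mathrm E_\theta e^{X_Q/2}\le Ch^{-q}$.

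Call $Q$ *visited* if some probe falls within distance one of it. At most $Cn$ cubes are visited. The event that $Q$ is visited is independent of the balls centered in $Q$, because they affect no response before the first visit. Consequently,
$$\mathrm E_\theta\sum_{Q\text{ visited}}e^{X_Q/2}\le Cnh^{-q}.$$
If $n\le h^{-2s-4}$, Jensen's inequality yields $\mathrm E_\theta\max_{Q\text{ visited}}X_Q\le CH$. As $w$ is nonincreasing, summation over the probes gives
$$\mathrm E_\theta\sum_i\Big(k_{i1}+\sum_{j\ge2}w(L_{i,j-1})k_{ij}\Big)\le Cn. \tag{8}$$

By (7), inequality (8) remains true with $k_{ij}$ replaced by $L_{i,j-1}/L_{ij}-1$. Lemma 1 (see the Appendix), applied to each ball with $x_j=\log(L_{i,j-1}/L_{ij})$, then shows that
$$\kappa_r(h)\,\mathrm E_\theta\sum_i\min\{1,h(L_{ir}^{-1}-1)\}\le Cn.$$
A design with $r=\infty$ needs at most $n$ stages, and $\kappa_n\ge\kappa_\infty$. In view of (5) and (6), the following has been proved.

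**Proposition 1.** *Let $h\le c$, $n\le h^{-2s-4}$ and $1\le r\le\infty$. For every $r$-stage design with $n$ probes, the enlarged experiment in the submodel (3) satisfies*
$$\sup_\theta\operatorname{tr}\mathcal I(\theta)\le C\,\frac{nh^{m-1}}{\kappa_r(h)}.$$

## 3. OPTIMAL DESIGNS AND MINIMAX ESTIMATORS

The designs repeat one measuring procedure, called a *gauge*, in many separate fields of view. Let $V\subset E$ be the closed ball of radius 2 about the origin, and let $b=\rho^2/8$. A ball with center $x$ and squared radius $\alpha$ is *admissible* if $|x|\le\sqrt b/2$ and $b\le\alpha\le1$.

For a random union of balls $Y$, let $A$ be the event that the convex hull of $Y\cap V$ is an admissible ball. On $A$, let $\alpha$ denote its squared radius. A gauge probes $Y$ in $V$ and returns either "void" or a number $\hat\alpha$, truncated to $[b,1]$. It *succeeds with accuracy $t$* if either $A$ occurs and $|\hat\alpha-\alpha|\le t$, or $A$ does not occur and the answer is "void".

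Both gauges below probe a grid $\eta\mathbb Z^q\cap V$. They return "void" unless the convex hull of the covered grid points is within Hausdorff distance $\sqrt\eta$ of an admissible ball. They also return "void" if an instruction cannot be carried out.

*The star gauge.* The mesh $\eta$ is a small constant with $2/\eta\in\mathbb N$. On each of the $2q$ coordinate half-axes, select the grid cell that follows the outermost covered grid point. Put $r'=\min\{r,\lceil\log(1/h)\rceil\}$. In each of $r'$ stages, divide the current interval into $\lceil h^{-1/r'}\rceil$ equal parts, probe their endpoints, and keep the part that follows the outermost covered one. The first division is probed in all cells of the axes, together with the grid, so no extra stage is needed. Let $l_i^\pm$ be the distances from the origin to the final intervals. Return
$$\hat\alpha=l_1^+l_1^-+\tfrac14\sum_{i=1}^q(l_i^+-l_i^-)^2. \tag{9}$$

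*The pixel gauge.* Only the grid is probed, with $\eta=h^{1/q}$. If $q=1$, return the squared half-length of the hull of the covered points. If $q\ge2$, return the squared radius of any admissible ball that covers exactly the same grid points as $Y$.

Let $\mathrm P^*$ be the law of the Poisson process of balls on $E\times(0,1]$ with constant intensity $32(1+\sup g)$, the supremum being taken also over $\mathcal F_s$.

**Proposition 2.** *For every $\varepsilon>0$ there are $K$ and $h_0$, not depending on $r$, with the following property for $h\le h_0$. The star gauge, with a suitable mesh $\eta\le\varepsilon$, uses at most $r$ stages and $K\kappa_r(h)$ probes, and it succeeds with accuracy $Kh$ with $\mathrm P^*$-probability at least $1-\varepsilon$. For $r=1$, the same holds for the pixel gauge.*

Choose $N=\lfloor n/(K\kappa_r(h))\rfloor$ field centers in $E$, more than 10 apart, and run the gauge in all fields in parallel. Two randomizations are made independently in each field.

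First, the gauge is magnified by a factor $\lambda$, uniform on $[1,2]$, so that $\lambda^2\hat\alpha$ estimates a squared radius. This spreads out the erroneous measurements, whatever their cause.

Second, simulated Poisson balls of unit intensity on $E\times(0,1]$ are added, and a probe counts as covered if it lies in $Z$ or in a simulated ball. This replaces $g$ by $g+1$.

The records of the fields, each consisting of $\lambda$ and the modified responses, are independent with a common law $P_f$. Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\sigma=s+m/2$.

**Proposition 3.** *If $\varepsilon$ is a sufficiently small constant, then for either gauge, all $h\le h_0$ and all $f_1,f_2\in\mathcal F_s$,*
$$c\,d_H(P_{f_1},P_{f_2})\le\|g_1-g_2\|\le C\big(d_H(P_{f_1},P_{f_2})+h^\sigma\big). \tag{10}$$

By Lemma 2, the functions $g$ lie in a ball of $W_2^\sigma(0,1)$. By the entropy bound for Sobolev balls [4], there is a set $\mathcal S\subset\mathcal F_s$ with $\log|\mathcal S|\le C/h$ whose images under (1) form an $h^\sigma$-net for them in $L^2(0,1)$. Let $\hat f\in\mathcal S$ be Birgé's estimator based on robust tests [3]. The property needed is that, for $N$ independent observations and every $x>0$, with probability at least $1-e^{-x}$,
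$$d_H^2(P_f,P_{\hat f})\le C\Big(\min_{f_1\in\mathcal S}d_H^2(P_f,P_{f_1})+\frac{1+\log|\mathcal S|+x}{N}\Big). \tag{11}$$

**Theorem 1.** *In the Poisson model of Section 1, let $s\ge1$, $q\in\{1,2,3\}$ and $1\le r\le\infty$, and let $h$ solve (2). For $n\ge C$,*
$$c\,h^{2s}\le\mathcal R_n(q,r)\le C\,h^{2s},$$
*with constants that do not depend on $r$. The upper bound is attained by $\hat f$ with the randomly magnified star gauge. For $r=1$, it is also attained with the randomly magnified pixel gauge.*

**Corollary 1.** *For fixed $r<\infty$,*
$$\mathcal R_n(q,r)\asymp n^{-\frac{2s}{2s+4-q+1/r}},\qquad\text{while}\qquad \mathcal R_n(q,\infty)\asymp\Big(\frac n{\log n}\Big)^{-\frac{2s}{2s+4-q}}. \tag{12}$$
*A sequence $r_n$ gives the second rate if and only if $\liminf r_n/\log n>0$. Both rates in (12) remain valid if each response is reversed independently with a fixed, known probability smaller than $1/2$.*

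In particular, $\mathcal R_n(q+1,1)=o(\mathcal R_n(q,\infty))$ for $q=1,2$. Points fixed in advance in a plane do better than any sequential design on a line. The same holds for space compared with a plane.

The optimal mesh depends on $s$. With exactly measured chords, unknown smoothness can be handled at the estimation step [6]. Here it affects the design as well.

**Theorem 2.** *Let $1\le s_*<s^*<\infty$. With the infimum taken over all one-stage designs with $n$ probes and all estimators, neither depending on $s$,*
$$\inf\ \sup_{s\in[s_*,s^*]}\ \sup_{f\in\mathcal F_s}\Big(\frac n{\log n}\Big)^{\frac{2s}{2s+5-q}}\,\mathrm E\|\hat f-f\|^2\asymp1$$
*as $n\to\infty$. The constants depend on $\rho$, $M$, $s_*$ and $s^*$.*

## 4. AN EXAMPLE

For $s=2$, the orders of the minimax risk are as follows.

| Probes in | One stage | Two stages | Fully sequential |
|---|---|---|---|
| a line | $n^{-1/2}$ | $n^{-8/15}$ | $(n/\log n)^{-4/7}$ |
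| a plane | $n^{-4/7}$ | $n^{-8/13}$ | $(n/\log n)^{-2/3}$ |
| space | $n^{-2/3}$ | $n^{-8/11}$ | $(n/\log n)^{-4/5}$ |

Thus $n$ pixels give the benchmark rate of an exactly measured linear section of length $n$, and $n$ voxels give that of an exactly measured planar section of area $n$.

In space, the pixel design uses about $n^{5/6}$ fields with about $n^{1/6}$ voxels in each. The voxel side is of order $n^{-1/18}$, while $f$ is resolved at the much finer scale $h\asymp n^{-1/6}$. This gain relies on the particles being exactly spherical. The constants have not been optimized, and no claim is made that $\hat f$ can be computed efficiently.

## 5. APPENDIX

*Proof of Proposition 2.* Almost surely, $Y\cap V$ is the closure of its interior. If it is nonempty, the hull of the covered grid points converges to the hull of $Y\cap V$ as $\eta\to0$. The admissible balls form a compact family. Hence, outside $A$, the answer is "void" for all sufficiently small $\eta$.

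Suppose that $A$ occurs. Every ball that meets $V$ then lies in the hull, and these finitely many balls cover the boundary of the hull. For $q\ge2$, one of them must be the hull itself. For $q=1$, each end of the hull is an end of a covered interval of positive length.

In both cases, for all sufficiently small $\eta$, the hull of the covered grid points is within $C\eta$ of the true hull, so the Hausdorff test is passed. Moreover, each selected cell contains a boundary point of the hull and is covered exactly up to that point. By bounded convergence, all these conclusions hold outside an event whose probability tends to zero with $\eta$.

Fix $\eta\le\varepsilon$ so that this probability is at most $\varepsilon$. Outside the exceptional event, the star gauge finds the $2q$ boundary points to within $h$ whenever $A$ occurs. For the exact distances, $l_i^+-l_i^-=2x_i$ and $l_1^+l_1^-=\alpha-|x|^2$. Formula (9) therefore has error $O(h)$. The number of probes is at most
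$$C\eta^{-q}+C\eta^{-1}r'h^{-1/r'}\le K\kappa_r(h).$$

The pixel gauge uses $O(1/h)=O(\kappa_1(h))$ probes, and its mesh tends to zero with $h$. For $q=1$, it finds the ends of the hull to within $h$ outside the exceptional event. For $q\ge2$, the pair $(x,\alpha)$ has a bounded density on $A$, because the hull is a ball of the process. Lemma 3 completes the proof. □

*Proof of Proposition 3.* Put $\Delta=g_1-g_2$, which vanishes for $a\ge1$. Put also
$$\tilde g_i=g_i+1,\qquad d=d_H(P_{f_1},P_{f_2}),\qquad \|\Delta\|_*=\sup_{0\le a\le1}\Big|\int_0^a\Delta\Big|.$$
The *complete data* of a field are $\lambda$ and the balls, real or simulated, centered within distance 5 of the field center. Since $\tilde g_i\ge1$, the Hellinger distance between the two laws of the complete data is at most $C\|\Delta\|$. This proves the first inequality in (10).

For the second, let $Y$ be the union of all balls, scaled by $1/\lambda$ about the field center. Define
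$$T_0=\mathbf 1_A\,\Delta(\lambda^2\alpha),\qquad T=\Delta(\lambda^2\hat\alpha),$$
with $T=0$ for "void". Until the last step, the constants do not depend on $\varepsilon$ or $K$.

*The mean of $T_0$.* Let $\omega_q$ be the volume of the unit ball in $E$. The expected number of balls that meet $\lambda V$ and are not contained in a given ball of squared radius $a$ inside $\lambda V$ is
$$\Lambda_i(a)=\omega_q\int_0^1\big[(2\lambda+\sqrt t)^q-(\sqrt a-\sqrt t)_+^q\big]\tilde g_i(t)\,dt.$$
Given $\lambda$, the center and the squared radius $a=\lambda^2\alpha\le1$ of the unscaled hull have, on $A$, the joint density
$$\Gamma_i(a)=e^{-\Lambda_i(a)}\Big[\tilde g_i(a)+\mathbf 1_{\{q=1\}}\,a^{-1/2}\Big(\int_0^a\tilde g_i\Big)^2\Big].$$
For $q\ge2$, this follows from the Mecke formula. For $q=1$, the covered part of $\lambda V$ lies in $[x,y]$ with probability $\exp[-\Lambda_i((y-x)^2/4)]$, and one applies $-\partial_x\partial_y$ and changes variables.

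The kernel defining $\Lambda_i$ has bounded variation in $t$. Integration by parts gives $\Gamma_1-\Gamma_2=e^{-\Lambda_1}\Delta+O(\|\Delta\|_*)$, uniformly for $a\in[b,1]$. The range $[\lambda^2b,1]$ of $a$ contains $[\rho^2/2,1]$. By Lemma 2(a),
$$\mathrm E_1T_0-\mathrm E_2T_0\ge c\|\Delta\|^2-C\|\Delta\|\,\|\Delta\|_*. \tag{13}$$

*Replacing $T_0$ by $T$.* Given $\lambda$, the scaled balls have intensity $\lambda^{q+2}\tilde g_i(\lambda^2\alpha)\mathbf 1_{\{\lambda^2\alpha\le1\}}$, which does not exceed that of $\mathrm P^*$. The law of those that can meet $V$ thus has density at most $C$ with respect to $\mathrm P^*$. The event $A$ and the numbers $\alpha,\hat\alpha$ depend on $Y$ only. For fixed $\alpha,\hat\alpha\in[b,1]$,
$$\int_1^2\Delta(\lambda^2\alpha)^2d\lambda\le C\|\Delta\|^2,\qquad \int_1^2\big(\Delta(\lambda^2\hat\alpha)-\Delta(\lambda^2\alpha)\big)^2d\lambda\le C|\hat\alpha-\alpha|^2\|\Delta'\|^2.$$
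Integrating first over $\lambda$ and then over $\mathrm P^*$, one obtains from Proposition 2
$$\mathrm E_iT^2\le C\|\Delta\|^2,\qquad \mathrm E_i(T-T_0)^2\le C\big(\varepsilon\|\Delta\|^2+K^2h^2\|\Delta'\|^2\big).$$

For any statistic $U$, the Cauchy–Schwarz inequality gives
$$|\mathrm E_PU-\mathrm E_QU|\le d_H(P,Q)\,(2\mathrm E_PU^2+2\mathrm E_QU^2)^{1/2}.$$
Apply this to $T$ with the laws of the record, and to $T-T_0$ with the laws of the complete data. In view of (13),
$$\|\Delta\|\le C\big(\|\Delta\|_*+d+\sqrt\varepsilon\,\|\Delta\|+Kh\|\Delta'\|\big). \tag{14}$$

*The weak norm.* Let $v_t(a)$ be the volume of the union of two balls of squared radius $a$ whose centers are at distance $t$. Two points at distance $t$ are both uncovered with probability $\exp(-\int_0^1v_t\tilde g_i)$. For every $\lambda$ and $t\in[0,2]$, the magnified grid contains two points, possibly equal, whose distance is within $2\eta$ of $t$. The function $v_t$ is Lipschitz in $t$, the factor $\lambda$ is recorded, and the total variation distance is at most $d$. Hence
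$$\sup_{0\le t\le2}\Big|\int_0^1v_t\Delta\Big|\le C(d+\varepsilon\|\Delta\|).$$

The functions $v_t$ span a dense subspace of $L^2(0,1)$. Indeed, $\partial_tv_t(a)=\omega_{q-1}(a-t^2/4)^{(q-1)/2}\mathbf 1_{\{a>t^2/4\}}$, so a function orthogonal to all of them has a vanishing fractional integral. The family $\{\mathbf 1_{[0,a]}\}$ is compact in $L^2(0,1)$. It can therefore be approximated, to any accuracy $\zeta>0$, by finitely many linear combinations of the $v_t$. This gives
$$\|\Delta\|_*\le\zeta\|\Delta\|+C_\zeta(d+\varepsilon\|\Delta\|).$$

Insert this in (14), and choose first $\zeta$ and then $\varepsilon$ small. This fixes $K$, and Lemma 2(b) yields
$$\|\Delta\|\le Cd+Ch\|\Delta\|^{1-1/\sigma}.$$
Thus either $\|\Delta\|\le2Cd$ or $\|\Delta\|\le(2Ch)^\sigma$. □

*Proof of Theorem 1.* Since $\log(1/h)\le\kappa_r(h)\le1/h$, equation (2) implies, for large $n$ and all $r$,
$$n^{-1/(2s+m+1)}\le h\le n^{-1/(2s+m+2)}. \tag{15}$$
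Proposition 1 therefore applies and gives $\operatorname{tr}\mathcal I(\theta)\le Ch^{-2s-2}$.

Give the $\theta_k$ independent prior densities $\tau^{-1}\cos^2(\pi\theta_k/2\tau)$ on $[-\tau,\tau]$. An estimator of $f$ defines an estimator $\hat F$ of $F$, and hence $\hat\theta_k=\int(\hat F-F_0)\psi_k$. The van Trees inequality [9], applied in the enlarged experiment, states that
$$\mathrm E(\hat\theta_k-\theta_k)^2\ge\big(\mathrm E\,\mathcal I_{kk}(\theta)+\pi^2\tau^{-2}\big)^{-1},$$
where the expectations include the prior. By the Bessel and Cauchy–Schwarz inequalities,
$$\sup_{f\in\mathcal F_s}\mathrm E\|\hat f-f\|^2\ge\frac{cD^2}{\sup_\theta\operatorname{tr}\mathcal I(\theta)+\pi^2D\tau^{-2}}\ge ch^{2s}. \tag{16}$$

For the upper bound, (2) gives $N\asymp h^{-2\sigma-1}$. Let $\hat g$ correspond to $\hat f$. By (10) and (11), $\|\hat g-g\|^2\le Ch^{2\sigma}(1+hx)$ with probability at least $1-e^{-x}$. By Lemma 2(c),
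$$\mathrm P\big(\|\hat f-f\|^2>Ch^{2s}(1+hx)\big)\le e^{-x}. \tag{17}$$
Integration over $x$ completes the proof. □

*Proof of Corollary 1.* Formulas (12) are obtained by solving (2). By (15), $\log(1/h)\asymp\log n$. Further, $\kappa_r(h)/\log(1/h)=(e^x-1)/x$ with $x=\log(1/h)/r$. This ratio stays bounded exactly when $x$ does, which proves the claim about $r_n$.

Response errors can be simulated from the seed, so the lower bounds persist. For the upper bounds, the star gauge is modified, with constants that may now depend on $r$ and on the error probability. Each grid point is probed a bounded number of times and a majority vote is taken. With probability as close to one as desired, all votes are correct. It remains to locate a single jump in each selected cell.

For fixed $r$, use $\lceil h^{-1/r}\rceil$ parts in each stage and estimate the jump by the position that agrees with most responses. By Hoeffding's inequality, the error exceeds $j$ parts with probability at most $Ce^{-cj}$. Keep the parts within $j$ of the estimate, with $j$ a large constant. The final accuracy is $O(h)$. For $r=\infty$, use noisy binary search, which locates a jump among $k$ positions with $O(\log(k/\varepsilon))$ queries and error probability at most $\varepsilon$ [8]. In both cases Proposition 2 remains true.

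At a point covered by a simulated ball, replace the response by a simulated noisy response of a covered point. Include the errors in the complete data. The proof of Proposition 3 then needs only one change: the probability that two points are uncovered is now the mean of a bounded function of two noisy responses, because the error probability is known. □

*Proof of Theorem 2.* Put $n'=n/\log n$ and fix a one-stage design. For $z\in E$ and $a\in J$, let $L(z,a)$ be the relative length of the interval that contains $a$ when $J$ is cut at the numbers $|p-z|^2$. Define
$$\Omega_h=\mathrm E\int_E\int_J\gamma_h(L(z,a))\,da\,dz,$$
where the expectation is over the seed. By (6) and Campbell's formula, $\operatorname{tr}\mathcal I(\theta)\le Ch^{m-1}\Omega_h$ in every submodel (3).

The integral $\int_J(L^{-1}-1)\,da$ is at most the number of probes within distance one of $z$. The second inequality in (5) thus gives
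$$\sum_{h\text{ dyadic}}\Omega_h/h\le Cn.$$
At least $c\log n$ dyadic numbers have the form $h=(n')^{-1/(2s+m+2)}$ with $s\in[s_*,s^*]$. One of them satisfies $\Omega_h\le Cn'h$. For this $h$ and the corresponding $s$, one has $\operatorname{tr}\mathcal I(\theta)\le Cn'h^m=Ch^{-2s-2}$, and (16) proves the lower bound.

For the upper bound, Lepski's selection rule is used. Split the budget equally among the values $s_i=s_*+i/\log n\le s^*$, $i\ge0$. Construct $\hat f_i$ for $\mathcal F_{s_i}$ with the pixel gauge, and put $e_i=(n')^{-s_i/(2s_i+m+2)}$. This sequence is decreasing.

Let $f\in\mathcal F_s$, and let $i_0$ be the largest index with $s_{i_0}\le s$. The classes are nested. By (17) with $x=1/h$, there is a constant $C_0$ such that $\|\hat f_i-f\|\le C_0e_i$ for all $i\le i_0$, outside an event of probability at most $C\exp(-n^c)$.

Select the largest $i$ for which $\|\hat f_i-\hat f_j\|\le2C_0e_j$ for all $j\le i$. Outside the exceptional event, the selected index is at least $i_0$, and the error is at most
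$$3C_0e_{i_0}\le C(n')^{-s/(2s+m+2)}.$$
On the exceptional event, the error is at most $2M$. □

**Lemma 1.** *Let $H\ge4$, $x_1,\dots,x_r\ge0$, $S_j=x_1+\dots+x_j$, $S_0=0$ and $S=S_r$. Put $w_1=1$ and $w_j=\min\{1,(1+S_{j-1})/H\}$ for $j\ge2$. Then, with an absolute constant $c$,*
$$B:=\sum_{j=1}^rw_j(e^{x_j}-1)\ge c\,r(e^{H/r}-1)\min\{1,e^{-H}(e^S-1)\}.$$

*Proof.* The case $r=1$ is immediate, so let $r\ge2$. By reducing the last increments, one may assume that $S\le H$. This does not increase $B$ and changes the right side by a factor of at most 2.

If $S\le H/4$, then $B\ge S/H$. The right side is at most $2cSe^{-H/4}$, because $r(e^{H/r}-1)\le2e^{H/2}$. This settles that case.

Let $S>H/4$. Then $w_j\ge(1+S_{j-1})/(8S)$ for all $j$. By concavity of $y\mapsto(1+y)^{1/r}-1$, it suffices to prove that $B\ge cr(e^\beta-1)$, where $\beta=S/r$. For $\beta\le2$ this follows from
$$B\ge\frac1{8S}\sum_j\Big(S_{j-1}x_j+\frac{x_j^2}2\Big)=\frac S{16}.$$

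For $\beta>2$, put $y_j=(x_j-\beta+1)_+$. Since $e^{x_j}-1\ge e^{\beta-1}(e^{y_j}-1)$, it suffices to show that $\sum_jw_j(e^{y_j}-1)\ge cr$. Notice that $\sum_j(x_j-\beta+1)=r$. Let $j_0<j_1<\dots$ be the indices with $y_j>0$. For $i\ge1$ one has $w_{j_i}\ge i(\beta-1)/(8S)\ge i/(16r)$, so that $\sum_{i\ge1}w_{j_i}^{-1/2}\le8r$.

If $\sum_{i\ge1}y_{j_i}\ge r/2$, Hölder's inequality gives
$$\sum_{i\ge1}w_{j_i}y_{j_i}^3\ge\frac{(r/2)^3}{(8r)^2},$$
and it remains to use $e^y-1\ge y^3/6$.

Otherwise $y_{j_0}\ge r/2$, which is sufficient if $j_0=1$. If $j_0>1$, then $x_1\le\beta-1$ and in fact $y_{j_0}\ge r/2+\beta-1-x_1$. Hence
$$w_{j_0}(e^{y_{j_0}}-1)\ge\frac{1+x_1}{8\beta r}\cdot\frac{r^2}8\,(\beta-x_1)\ge\frac r{64}.\qquad\square$$

**Lemma 2.** *For $f\in\mathcal F_s$, one has $\|g\|_{W_2^\sigma(0,1)}\le C$. For $f_1,f_2\in\mathcal F_s$, $\Delta=g_1-g_2$ and $0<h<1$:*

(a) $\|\Delta\|\le C\|\Delta\|_{L^2(\rho^2/2,\,1)}$;

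(b) $\|\Delta'\|\le C\|\Delta\|^{1-1/\sigma}$;

(c) $\|f_1-f_2\|\le C(h^{-m/2}\|\Delta\|+h^s)$.

*Proof.* The Sobolev norms of $f$ and $F$ are equivalent. Extend $F$ by zero and define $g$ on $\mathbb R$ by (1). The map $e^uF(u)\mapsto e^ag(a)$ is a Fourier multiplier of modulus $\pi^{m/2}(1+\omega^2)^{-m/4}$. Thus $e^ag$ is bounded in $W_2^\sigma(\mathbb R)$, which proves the first claim.

Next, $|\Delta(a)|\le C\|\Delta\|_{L^2(\rho^2/2,1)}$ for all $a\le\rho^2/2$. For even $m$ this holds because $\Delta$ is constant on $(-\infty,\rho^2]$. For $m=1$, take a smooth $\chi$ that vanishes for $u\le3\rho^2/4$ and equals one for $u\ge\rho^2$. Put
$$\phi_a(u)=\chi(u)(u-a)^{-1/2},\qquad \xi_a(t)=\frac1\pi\int_{\mathbb R}\phi_a'(t-y^2)\,dy.$$
Polar coordinates give $\int\xi_a(u-y^2)\,dy=\phi_a(u)$, and so
$$\Delta(a)=\int(F_1-F_2)\phi_a=\int\Delta\,\xi_a.$$
The function $\xi_a$ vanishes below $3\rho^2/4$ and is bounded on $[0,1]$, uniformly in $a$. This proves the pointwise bound.

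It follows that $\|e^a\Delta\|_{L^2(\mathbb R)}\le C\|\Delta\|_{L^2(\rho^2/2,1)}$, which implies (a). Interpolation between $L^2$ and $W_2^\sigma$ gives (b). For (c), use the multiplier on $|\omega|\le1/h$ and the Sobolev bound on $|\omega|>1/h$. □

**Lemma 3.** *Let $q\ge2$ and $\varepsilon>0$. There is $K$ such that the following holds for all sufficiently small $h$. Outside a set of admissible $(x,\alpha)$ of Lebesgue measure at most $\varepsilon$, every ball $(\bar x,\bar\alpha)$ that covers the same points of $h^{1/q}\mathbb Z^q\cap V$ as the ball $(x,\alpha)$ satisfies $|\bar\alpha-\alpha|\le Kh$.*

*Proof.* Put $\Pi(p)=\alpha-|p-x|^2$. For each of the $2q$ signed coordinate vectors $e$, let
$$\mathcal C_e=\{y:\ \sqrt b/2\le|y|\le2,\ |y/|y|-e|\le1/4\}.$$
Let $k$ be a large constant. Suppose that each set $x+\mathcal C_e$ contains a grid point with $0<\Pi\le kh$ and one with $-kh\le\Pi<0$. For small $h$, these points lie in $V$.

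Define $\bar\Pi$ in the same way for the other ball. Then $\bar\Pi(p)-\Pi(p)=t+v\cdot(p-x)$, where $v=2(\bar x-x)$ and $t=\bar\alpha-\alpha-|v|^2/4$. Choose $e$ with $v\cdot e\ge|v|/\sqrt3$. The uncovered point in $x+\mathcal C_e$ gives $t+c|v|\le kh$. The covered point in $x+\mathcal C_{-e}$ gives $t-c|v|\ge-kh$. Hence $|\bar\alpha-\alpha|\le Ckh$ for small $h$.

It remains to show that such grid points usually exist. Fix $e$, and let $I$ be one of the intervals $(0,kh]$ and $[-kh,0)$. Take a continuous $\phi\ge0$, supported in $\mathcal C_e$ and positive in its interior. Put
$$X=\sum_{p\in h^{1/q}\mathbb Z^q}\phi(p-x)\mathbf 1_I(\Pi(p)),\qquad \bar X=\frac1h\int\phi(p-x)\mathbf 1_I(\Pi(p))\,dp.$$
For admissible $(x,\alpha)$ and small $h$, one has $\bar X\ge ck$.

Let $\chi(x,\alpha)\ge0$ be continuous, compactly supported and equal to one on the admissible set. Let $\nu_h$ be $h$ times the counting measure of the grid, minus Lebesgue measure. Then
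$$\iint\chi\,(X-\bar X)^2\,dx\,d\alpha=\iint U_h(p,p')\,\nu_h(dp)\,\nu_h(dp'),$$
where
$$U_h(p,p')=h^{-2}\iint\chi\,\phi(p-x)\phi(p'-x)\mathbf 1_I(\Pi(p))\mathbf 1_I(\Pi(p'))\,dx\,d\alpha.$$
The kernels $U_h$ are supported in a fixed bounded set.

Use $\Pi(p)$ as a variable in place of $\alpha$. The difference $\Pi(p')-\Pi(p)$ is affine in $x$, with gradient $2(p'-p)$. Therefore $U_h\le Ck^2/|p-p'|$. Off the diagonal, $U_h$ converges locally uniformly to the continuous function
$$\frac{k^2}{2|p-p'|}\int_{\{|x-p|=|x-p'|\}}\chi(x,|p-x|^2)\,\phi(p-x)\,\phi(p'-x)\,d\mathcal H^{q-1}(x).$$

The pairs with $0<|p-p'|\le\delta$ contribute at most $Ck^2\delta^{q-1}$ in absolute value. The measures $\nu_h$ have locally bounded variation and tend vaguely to zero. Letting $h\to0$ and then $\delta\to0$ shows that the whole off-diagonal contribution tends to zero.

The diagonal contributes at most $Ck$, since each of the $O(1/h)$ relevant grid points contributes $O(kh)$. By Chebyshev's inequality, the admissible pairs with $X=0$ have measure at most $C/k+o(1)$. Summing over the $4q$ choices of $e$ and $I$ and taking $k$ large completes the proof. □
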